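# Subgradient Projectors: Universality and Intrinsic Characterizations

Claude

*Autonomous unpublished manuscript*

## Abstract

A subgradient projector performs one step of Polyak's method. We determine which mappings $T:\mathbb R^n\to\mathbb R^n$ arise in this way, by conditions on $T$ alone. The paper has two parts.

In the first part, we prove that for $n\ge2$ a mapping is the subgradient projector of a locally Lipschitz function, for some selection of limiting subgradients, if and only if it is fixed-point closed and locally bounded off its fixed point set. In particular, for $n\ge 2$ every continuous mapping is a subgradient projector, even for the subgradient of least norm. With Clarke subgradients of least norm the answer is dynamical. A continuous $T$ with nonempty compact fixed point set $C$ comes from a nonnegative, coercive, locally Lipschitz function with zero set $C$ if and only if $C$ is globally asymptotically stable for $\dot x=Tx-x$. The proofs construct functions with prescribed nonconvex limiting subdifferentials.

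In the second part, we prove that $T$ is the subgradient projector of a finite convex function with nonempty zero level set if and only if it is a fixed-point closed cutter satisfying a multiplicative form of cyclic monotonicity. This inequality need only be checked locally, unless the fixed point set is a cylinder over a compact planar set.

**2020 Mathematics Subject Classification:** Primary 49J52; Secondary 47H05, 47H09, 26B25, 34D20.

**Keywords:** Clarke subdifferential, cutter, cyclic monotonicity, fixed-point closed mapping, limiting subgradient, Lyapunov function, Polyak step, subgradient projector.

## 1 Introduction

Polyak's method [20] for the inequality $f(x)\le0$ linearizes $f$ at the current point and projects onto the resulting half-space. The operator that does this, the subgradient projector, is the basic step of many feasibility algorithms [3, 8, 9]. For convex $f$ it was studied as an object in its own right in [4, 19].

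Bauschke, Wang, Wang and Xu [5] extended the operator to nonconvex functions by means of limiting subgradients, and asked which mappings are subgradient projectors. The answer delimits any general theory of these operators. Their criteria [5, Theorems 4.2, 8.2 and 8.3] postulate an auxiliary function, which is in effect the unknown $f$ or its logarithm. They obtained conditions on the mapping alone on the real line and for linear mappings, assuming convexity or essential strict differentiability. Those results suggest that subgradient projectors are rare.

The goal of this paper is to answer the question for continuous, locally Lipschitz and convex functions, with no regularity assumed of the mapping. Our main results are the following.

* **Universality** (Theorems 4.5 and 4.7). For $n\ge2$, the subgradient projectors of locally Lipschitz functions are exactly the fixed-point closed mappings that are locally bounded off their fixed point sets. They include every continuous mapping, even if the subgradient is required to be the unique one of least norm.
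* **Stability** (Theorem 5.3). Let $T$ be continuous with nonempty compact fixed point set $C$. Then $T$ is the projector, for Clarke subgradients of least norm, of a nonnegative coercive locally Lipschitz function with zero set $C$ if and only if $C$ is globally asymptotically stable for $\dot x=Tx-x$.
* **Convexity** (Theorem 6.4). The subgradient projectors of finite convex functions with nonempty zero level set are exactly the fixed-point closed cutters such that

$$
\prod_{i=1}^N\langle x_{i+1}-Tx_i,\;x_i-Tx_i\rangle_+\ \le\ \prod_{i=1}^N\|x_i-Tx_i\|^2
\quad\text{whenever } x_{N+1}=x_1. \tag{1}
$$

The first two results rest on Theorem 3.3, which prescribes the limiting subdifferential of a function at every point. Convex-valued subdifferentials were prescribed by Jouini [15] and by Borwein, Moors and Wang [7]. The functions of [7] with maximal subdifferential have only critical points, so their projector is the identity [5, Example 4.7]. We need subdifferentials that surround the origin without containing it.

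On the real line this cannot happen at every point, since Katriel [16] showed that the limiting and Clarke subdifferentials agree there off a meagre set. In higher dimensions they can differ almost everywhere [6], and nonconvex connected values can be prescribed at individual points [13]. Corollary 3.4 gives Lipschitz functions for which they differ *everywhere*; we do not know of an earlier example. The method of successive small perturbations is familiar from differential inclusions [12].

The third result is an analogue of Rockafellar's theorem on cyclically monotone operators [21], and it adapts his chain construction. Multiplicative cyclic inequalities occur in revealed preference theory [24]. Potentials for costs with infinite values, including the polar cost, which is closely related to (1), are studied in [1]. For such costs a cyclic inequality alone need not produce a potential. Here fixed-point closedness is exactly the missing condition.

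The functions built in Part I are highly irregular, so our results place no limits on convergence theory for structured classes, such as the sharp semismooth functions of [10]. We do not characterize the projectors of discontinuous functions, of nonconvex functions on the line with arbitrary selections, or of convex functions with empty zero level set.

The paper is organized as follows. Part I consists of Sections 2–5. Section 2 collects preliminaries, and Section 3 constructs functions with prescribed subdifferentials. Sections 4 and 5 treat limiting and Clarke subgradients, respectively. Part II consists of Sections 6 and 7, which give the global and the local characterization in the convex case.

Our notation follows [22]. We write $\hat\partial f$, $\partial f$ and $\partial_cf$ for the regular, limiting and Clarke subdifferentials, and $\operatorname{gph}$ for the graph. We put $\operatorname{lev}_0f:=\{x\mid f(x)\le0\}$ and $t_+:=\max\{t,0\}$. The closed ball is $\mathbf B(x,r)$, and $d_C$ is the distance to $C$. For $\Omega\subseteq\mathbb R^n$ open and $W\subseteq\Omega\times\mathbb R^n$, the fibre over $x$ is $W(x):=\{v\mid (x,v)\in W\}$. The closure of $W$ in $\Omega\times\mathbb R^n$ is $\overline W$, with fibres $\overline W(x)$.

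# Part I. Subgradient projectors of nonconvex functions

## 2 Subgradient projectors and necessary conditions

**Definition 2.1** ([5, Definition 2.2]) Let $f:\mathbb R^n\to\mathbb R$ be lower semicontinuous and *subdifferentiable*, i.e., $\partial f(x)\ne\varnothing$ for every $x$. Let $s$ be a selection of $\partial f$. The *subgradient projector* is

$$
G_{f,s}(x):=\begin{cases}x-\dfrac{f(x)}{\|s(x)\|^2}\,s(x)&\text{if } f(x)>0\text{ and }0\notin\partial f(x),\\[1ex] x&\text{otherwise.}\end{cases}\tag{2}
$$

Given $T:\mathbb R^n\to\mathbb R^n$, we write throughout

$$
C:=\operatorname{Fix}T,\qquad \Omega:=\mathbb R^n\setminus C,\qquad c(x):=\frac{x-Tx}{\|x-Tx\|^2}\quad(x\in\Omega).
$$

Then $Tx=x-c(x)/\|c(x)\|^2$ on $\Omega$. Hence, as in [5, Theorem 4.1], $T=G_{f,s}$ if and only if

$$
C=\operatorname{lev}_0f\cup\{x\mid 0\in\partial f(x)\}\qquad\text{and}\qquad s=fc\ \text{ on }\Omega.\tag{3}
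$$

**Definition 2.2** The mapping $T$ is *fixed-point closed* if $x_k\to x$ and $x_k-Tx_k\to0$ imply $Tx=x$. It is a *cutter* if $C\neq\varnothing$ and $\langle x-Tx,u-Tx\rangle\le0$ for all $x\in\mathbb R^n$ and $u\in C$.

The fixed point set of a cutter is closed and convex [8, Lemma 2.1.36].

**Fact 2.3** ([22, 8.5, 8.7, 8.53, 9.2, 9.13, 9.60]) *Let $u$ be continuous on an open set $O\subseteq\mathbb R^n$.*

(i) *$\operatorname{gph}\partial u$ is the closure of $\operatorname{gph}\hat\partial u$ in $O\times\mathbb R^n$.*

(ii) *$v\in\hat\partial u(x)$ if and only if $u-q$ has a strict local minimum at $x$ for some $C^1$ function $q$ with $\nabla q(x)=v$.*

(iii) *If $O$ is convex, then $u$ is $L$-Lipschitz if and only if all its limiting subgradients have norm at most $L$. A locally Lipschitz function is subdifferentiable, and differentiable on a dense set.*

(iv) *If $C\ne\varnothing$ is closed and $x\notin C$, then $\partial d_C(x)$ consists of unit vectors.*

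Two rules follow from (i) and (ii). If $u_1,u_2,u$ are continuous, and $\psi$ is $C^1$ with $\psi'>0$ on an open interval containing the range of $u$, then

$$
\partial\min\{u_1,u_2\}(x)\subseteq\partial u_1(x)\cup\partial u_2(x),\qquad
\partial(\psi\circ u)(x)=\psi'(u(x))\,\partial u(x).\tag{4}
$$

It is crucial for us that the first rule involves no convex hull.

**Lemma 2.4** *Let $T:\mathbb R^n\to\mathbb R^n$. Then the following hold:*

(i) *$T$ is fixed-point closed if and only if $C$ is closed and $c$ is locally bounded on $\Omega$.*

(ii) *If $T=G_{f,s}$ with $f$ continuous, then $C$ is closed and $T$ is locally bounded on $\Omega$.*

(iii) ([5, Theorem 4.9]) *If $T=G_{f,s}$ with $f$ locally Lipschitz, then $T$ is fixed-point closed.*

*Proof.* (i). This follows from $\|c(x)\|=1/\|x-Tx\|$.

(ii). The graph of $\partial f$ is closed, so $C$ is closed by (3). If $x\in\Omega$, then $(x,0)\notin\operatorname{gph}\partial f$. Hence $\|s\|$ is bounded away from zero near $x$, and $\|y-Ty\|=f(y)/\|s(y)\|$ is bounded for $y$ near $x$.

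(iii). The field $c=s/f$ is locally bounded on $\Omega$. Apply (i) and (ii). ■

## 3 Functions with prescribed limiting subdifferentials

In this section, $\Omega$ is any nonempty open subset of $\mathbb R^n$, and $W\subseteq\Omega\times\mathbb R^n$ is an open set with connected fibres. Put

$$
\mathcal A:=\{u:\Omega\to\mathbb R\mid u\text{ is locally Lipschitz and }\operatorname{gph}\partial u\subseteq W\}.
$$

Our only operation on $\mathcal A$ is to dig a small conical pit.

**Lemma 3.1** *Let $u\in\mathcal A$ be differentiable at $x$ with gradient $p$. Let $\theta>0$ satisfy $\mathbf B(p,\theta)\subseteq W(x)$, and let $\delta>0$. Then there exists $\tilde u\in\mathcal A$ such that $|\tilde u-u|\le\delta$ and*

$$
\tilde u(y)=\tilde u(x)+\langle p,y-x\rangle+\theta\|y-x\|\quad\text{for all $y$ near }x.\tag{5}
$$

*Proof.* Choose $r>0$ so small that $\theta r\le\delta$, that $\mathbf B(x,r)\times\mathbf B(p,\theta)\subseteq W$, and that

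$$
(\forall y\in \mathbf B(x,r))\qquad |u(y)-u(x)-\langle p,y-x\rangle|\le\tfrac\theta4\|y-x\|.
$$

Put $q(y):=u(x)+\langle p,y-x\rangle+\theta\|y-x\|-\theta r/4$. On $\mathbf B(x,r)$ we have

$$
q(y)-u(y)\ge\tfrac{3\theta}4\|y-x\|-\tfrac{\theta r}4.
$$

Define $\tilde u:=\min\{u,q\}$ on $\mathbf B(x,r)$, and $\tilde u:=u$ elsewhere. The last inequality shows that $|\tilde u-u|\le\delta$ and that $\tilde u=u$ outside $\mathbf B(x,r/3)$. In particular, $\tilde u$ is locally Lipschitz. All subgradients of $q$ lie in $\mathbf B(p,\theta)$, so $\tilde u\in\mathcal A$ by (4). Finally, $q(x)<u(x)$ gives (5). ■

A chain of pits, each dug in the wall of the previous one, moves the gradient along any path in a fibre.

**Lemma 3.2** *Let $u\in\mathcal A$, $(\bar x,v)\in W$ and $\delta>0$. Then there exist $\tilde u\in\mathcal A$ and $z\in\Omega$ such that $|\tilde u-u|\le\delta$, $\|z-\bar x\|<\delta$, and $\tilde u-\langle v,\cdot\rangle$ has a strict local minimum at $z$.*

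*Proof.* Since $W$ is open, there is a point $x_0$ of differentiability of $u$ with $\|x_0-\bar x\|<\delta$ and $v\in W(x_0)$. The gradient $p_0:=\nabla u(x_0)$ also lies in the connected open set $W(x_0)$. Let $\Gamma\subseteq W(x_0)$ be a path from $p_0$ to $v$. By compactness, there are $\theta>0$ and an open neighborhood $O$ of $x_0$ with

$$
O\subseteq\operatorname{int}\mathbf B(\bar x,\delta),\qquad O\times(\Gamma+\mathbf B(0,\theta))\subseteq W.
$$

Choose $p_0,p_1,\dots,p_m=v$ on $\Gamma$ with $0<\|p_{j+1}-p_j\|\le\theta$, where $m=0$ is allowed. We apply Lemma 3.1 a total of $m+1$ times, each time with tolerance $\delta/(m+1)$.

Put $u_0:=u$. Suppose that $j<m$ and that $u_j\in\mathcal A$ has gradient $p_j$ at some $x_j\in O$. Apply Lemma 3.1 at $x_j$ with radius $\|p_{j+1}-p_j\|$, and call the result $u_{j+1}$. For small $t>0$, the point $x_{j+1}:=x_j+t(p_{j+1}-p_j)$ lies in $O$, and (5) gives $\nabla u_{j+1}(x_{j+1})=p_{j+1}$.

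Finally, apply Lemma 3.1 to $u_m$ at $z:=x_m$ with radius $\theta$. For the resulting $\tilde u$, the function $\tilde u-\langle v,\cdot\rangle$ equals a constant plus $\theta\|\cdot-z\|$ near $z$. ■

**Theorem 3.3 (prescribing the limiting subdifferential)** *Let $W\subseteq\Omega\times\mathbb R^n$ be open with connected fibres. Let $h:\Omega\to\mathbb R$ be locally Lipschitz with $\operatorname{gph}\partial h\subseteq W$, and let $\varepsilon>0$. Then there exists a continuous $g:\Omega\to\mathbb R$ such that*

$$
|g-h|\le\varepsilon\qquad\text{and}\qquad \operatorname{gph}\partial g=\overline W.
$$

*Proof.* Let $(x_k,v_k)_{k\ge1}$ be a sequence in $W$ that has every point of $W$ as a cluster point. Put $u_0:=h$ and $\delta_1:=\varepsilon/2$.

Given $u_{k-1}$ and $\delta_k$, apply Lemma 3.2 at $(x_k,v_k)$ to obtain $u_k\in\mathcal A$ and $z_k$. Choose a closed ball $B_k\subseteq\Omega$ with center $z_k$ and radius at most $\delta_k$ such that

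$$
\gamma_k:=\min_{y\in\operatorname{bdry}B_k}\big(u_k(y)-u_k(z_k)-\langle v_k,y-z_k\rangle\big)>0.
$$

Put $\delta_{k+1}:=\min\{\delta_k/2,\gamma_k/6\}$. The functions $u_k$ converge uniformly to a continuous $g$ with

$$
|g-h|\le\varepsilon,\qquad |g-u_k|\le2\delta_{k+1}\le\gamma_k/3.
$$

"$\supseteq$": The function $g-\langle v_k,\cdot\rangle$ is smaller at $z_k$ than anywhere on $\operatorname{bdry}B_k$. It therefore has a local minimizer $y_k\in\operatorname{int}B_k$. Then $v_k\in\hat\partial g(y_k)$ and $\|y_k-x_k\|\le2\delta_k\to0$. Fact 2.3(i) gives $\overline W\subseteq\operatorname{gph}\partial g$.

"$\subseteq$": Let $v\in\hat\partial g(x)$, and take $q$ as in Fact 2.3(ii). Choose a closed ball $B\subseteq\Omega$ centered at $x$ on which $x$ is the only minimizer of $g-q$. By uniform convergence, minimizers $w_k$ of $u_k-q$ on $B$ converge to $x$. For large $k$ they are interior points of $B$, so

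$$
\nabla q(w_k)\in\hat\partial u_k(w_k)\subseteq W(w_k).
$$

Thus $(x,v)\in\overline W$. Fact 2.3(i) completes the proof. ■

**Corollary 3.4** *For every nonempty, bounded, connected, open $U\subseteq\mathbb R^n$, there is a Lipschitz function $g$ on $\mathbb R^n$ with $\partial g(x)=\overline U$ for every $x$. In particular, for $n\ge2$ one can have*

$$
(\forall x\in\mathbb R^n)\qquad\partial g(x)=\{v\mid 1\le\|v\|\le2\}\ \ne\ \mathbf B(0,2)=\partial_cg(x).
$$

*Proof.* Take $W=\mathbb R^n\times U$ and $h=\langle p,\cdot\rangle$ with $p\in U$. Use Fact 2.3(iii) and $\partial_cg=\operatorname{conv}\partial g$. ■

## 4 Which mappings are subgradient projectors of nonconvex functions?

By (3), the field $c$ must be a selection of $\partial(\ln f)$. Theorem 3.3 will arrange this on $\Omega$, whatever the curl of $c$. It remains to control $f$ near $C$, where $c$ may blow up arbitrarily fast. Since $\mathrm{Id}$ is the projector of $f=0$, we assume $\Omega\ne\varnothing$ in the proofs of this section.

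### 4.1 Auxiliary results

**Lemma 4.1** *Let $T$ have a closed fixed point set $C$, and let $f_0:\mathbb R^n\to\mathbb R_+$ be locally Lipschitz with $\operatorname{lev}_0f_0=C$. Let $W\subseteq\Omega\times\mathbb R^n$ be an open set with connected fibres that contains $\operatorname{gph}\partial(\ln f_0)$. Then there exists a continuous subdifferentiable $f:\mathbb R^n\to\mathbb R_+$ with the following properties:*

(i) *$f_0/e\le f\le ef_0$, and $\partial f(x)=f(x)\overline W(x)$ for $x\in\Omega$.*

(ii) *Let $O\subseteq\mathbb R^n$ be open and convex. If $f_0(x)\|v\|\le L$ for all $(x,v)\in W$ with $x\in O$, then $f$ is $eL$-Lipschitz on $O$.*

(iii) *If $c(x)\in\overline W(x)$ and $0\notin\overline W(x)$ for all $x\in\Omega$, then $T=G_{f,s}$, where $s:=fc$ on $\Omega$ and $s:=0$ on $C$.*

*Proof.* Apply Theorem 3.3 with $h=\ln f_0$ and $\varepsilon=1$. Put $f:=e^g$ on $\Omega$ and $f:=0$ on $C$. Then (i) follows from (4). The bound $f\le ef_0$ gives continuity at points of $C$, where $0\in\partial f$ because $f$ is minimal. Item (iii) follows from (3).

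To prove (ii), note that the subgradients of $f$ on $O\cap\Omega$ have norm at most $eL$. So $f$ is $eL$-Lipschitz on every segment in $O\cap\Omega$. If a segment $[x,y]\subseteq O$ meets $C$, compare $x$ and $y$ with the nearest points of $[x,y]\cap C$. This gives $0\le f(x),f(y)\le eL\|x-y\|$. ■

**Lemma 4.2** *Let $m:(0,\infty)\to\mathbb R_+$ be bounded on compact sets. Then there exists a $C^1$ function $\varphi:\mathbb R_+\to\mathbb R_+$ such that $\varphi(0)=0$, $\varphi(t)\to\infty$ as $t\to\infty$, $\varphi'\le1$ on $[0,1]$, and*

$$
(\forall t>0)\qquad\varphi'(t)>m(t)\varphi(t).
$$

*Proof.* Choose a continuous $M\ge m+1$ on $(0,\infty)$ that is nonincreasing on $(0,1]$. For $0<t\le1$ put

$$
E(t):=\exp\Big(-\int_t^1M\Big),\qquad\varphi(t):=\int_0^tE.
$$

The function $E$ is increasing and at most $1$, and

$$
M(t)\varphi(t)\le\int_0^tME\le E(t)=\varphi'(t).
$$

In particular, $\kappa:=1/(M(1)\varphi(1))\ge1$. For $t\ge1$ put $\varphi(t):=\varphi(1)\exp(\kappa\int_1^tM)$. Both one-sided derivatives at $t=1$ equal $1$, and $\varphi'=\kappa M\varphi$ for $t\ge1$. ■

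The next function has no critical points in $\Omega$, even if $\Omega$ is bounded. This is possible because a nonsmooth local maximum need not be critical.

**Lemma 4.3** *Let $C$ be closed, and put $\rho(x):=\min\{d_C(x),(1+\|x\|)^{-1}\}$, with $d_\varnothing:=+\infty$. Then $\rho$ is $1$-Lipschitz and $\operatorname{lev}_0\rho=C$. The set $\{\rho\ge t\}$ is a compact subset of $\Omega$ for every $t>0$, and*

$$
(\forall x\in\Omega)(\forall v\in\partial\rho(x))\qquad\rho(x)^2\le\|v\|\le1.
$$

*Proof.* Only the lower bound needs proof. The limiting subgradients of $-\|\cdot\|$ are unit vectors, including those at the origin. By (4), the subgradients of $(1+\|\cdot\|)^{-1}$ at $x$ have norm $(1+\|x\|)^{-2}\ge\rho(x)^2$. Now use Fact 2.3(iv) and the minimum rule in (4). ■

### 4.2 Continuous functions and Lipschitz functions

**Theorem 4.4** *Let $n\ge2$ and $T:\mathbb R^n\to\mathbb R^n$. Then the following are equivalent:*

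(i) *$T=G_{f,s}$ for a continuous subdifferentiable $f$ and a selection $s$ of $\partial f$.*

(ii) *$\operatorname{Fix}T$ is closed, and $T$ is locally bounded on its complement.*

*Proof.* (i)⇒(ii). This is Lemma 2.4(ii).

(ii)⇒(i). The function $\min\{\rho,\|c\|\}$ is locally bounded away from zero on $\Omega$. A partition of unity gives a continuous $r$ on $\Omega$ with $0<r<\min\{\rho,\|c\|\}$. Put

$$
W:=\{(x,v)\in\Omega\times\mathbb R^n\mid\|v\|>r(x)\}.
$$

Its fibres are connected because $n\ge2$. By Lemma 4.3 and (4), the subgradients of $\ln\rho$ at $x$ have norm at least $\rho(x)$, so they lie in $W(x)$. Apply Lemma 4.1(iii) with $f_0=\rho$. ■

**Theorem 4.5 (universality)** *Let $n\ge2$ and $T:\mathbb R^n\to\mathbb R^n$. Then the following are equivalent:*

(i) *$T=G_{f,s}$ for a locally Lipschitz $f$ and a selection $s$ of $\partial f$.*

(ii) *$T$ is fixed-point closed, and locally bounded on $\mathbb R^n\setminus\operatorname{Fix}T$.*

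*In this case, $f$ can be chosen nonnegative and globally Lipschitz, with $\operatorname{lev}_0f=\operatorname{Fix}T$.*

*Proof.* (i)⇒(ii). This is Lemma 2.4(ii) and (iii).

(ii)⇒(i). By Lemmas 2.4(i) and 4.3, the function

$$
m(t):=3t^{-2}\sup\{\|c(x)\|\mid\rho(x)=t\},\qquad\sup\varnothing:=0,
$$

is bounded on compact subsets of $(0,\infty)$. Take $\varphi$ from Lemma 4.2 and put $f_0:=\varphi\circ\rho$. On $\Omega$, rule (4) gives $\partial(\ln f_0)=(\varphi'(\rho)/\varphi(\rho))\,\partial\rho$. Since $\rho\le1$, Lemmas 4.2 and 4.3 yield

$$
(\forall x\in\Omega)(\forall v\in\partial(\ln f_0)(x))\qquad 3\|c(x)\|<\|v\|\le\frac1{f_0(x)}.\tag{6}
$$

In particular, $3\|c\|<1/f_0$ on $\Omega$. As before, choose a continuous $r$ with $0<r<\|c\|$, and put

$$
W:=\{(x,v)\in\Omega\times\mathbb R^n\mid r(x)<\|v\|<2/f_0(x)\}.
$$

This set is open, and its fibres are connected because $n\ge2$. By (6), it contains the graphs of $\partial(\ln f_0)$ and of $c$. Also $0\notin\overline W(x)$. Lemma 4.1, with $O=\mathbb R^n$ and $L=2$, gives the required $f$. ■

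**Corollary 4.6** *Let $n\ge2$. Every continuous mapping of $\mathbb R^n$, and every fixed-point closed cutter, is the subgradient projector of a Lipschitz function.*

*Proof.* A continuous mapping satisfies Theorem 4.5(ii). A cutter is locally bounded, because $\|Tx-u\|\le\|x-u\|$ for $u\in C$. ■

Consequently, for $n\ge2$ the convergence theorem [5, Theorem 6.13] is equivalent to the general theorem on fixed-point closed cutters of $\mathbb R^n$ from which it was derived. Moreover, every linear mapping is a subgradient projector, so essential strict differentiability cannot be dropped from [5, Theorem 11.2 and Corollaries 11.4–11.5].

### 4.3 Subgradients of least norm

Universality does not depend on an artificial choice of subgradient.

**Theorem 4.7** *Let $n\ge2$, and let $T:\mathbb R^n\to\mathbb R^n$ be continuous. Then there exists a Lipschitz $f:\mathbb R^n\to\mathbb R_+$ with $\operatorname{lev}_0f=\operatorname{Fix}T$ such that each $\partial f(x)$ has a unique element $s(x)$ of least norm, and $T=G_{f,s}$.*

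*Proof.* Take $f_0$ as in the proof of Theorem 4.5, and put

$$
W:=\big\{(x,v)\in\Omega\times\mathbb R^n\ \big|\ 2\|v\|-\|v-c(x)\|>2\|c(x)\|,\ \ \|v\|<2/f_0(x)\big\}.
$$

This set is open because $c$ is continuous. The fibre $W(x)$ contains the nonempty connected shell

$$
\{v\mid 3\|c(x)\|<\|v\|<2/f_0(x)\},
$$

and hence contains $\partial(\ln f_0)(x)$ by (6). For $v\ne0$, the function $t\mapsto2\|tv\|-\|tv-c(x)\|$ increases on $t>0$. So every point of $W(x)$ can be joined to the shell by a radial segment in $W(x)$, and $W(x)$ is connected.

We have $tc(x)\in W(x)$ for $1<t\le3$, so $c(x)\in\overline W(x)$. Every $v\in\overline W(x)$ satisfies

$$
\|v\|\ge\|c(x)\|+\tfrac12\|v-c(x)\|.
$$

Thus $c(x)\neq0$ is the unique element of least norm of $\overline W(x)$. Apply Lemma 4.1. On $C$, the subgradient of least norm is $0$. ■

The next example shows that Theorems 4.5 and 4.7 need $n\ge2$.

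**Example 4.8** On $\mathbb R$, the mapping $T=2\,\mathrm{Id}$ is not the subgradient projector of a locally Lipschitz function.

*Proof.* Suppose that $T=G_{f,s}$. For $x>0$, (3) gives $s(x)=-f(x)/x<0$. Since $s$ is bounded near $0$, we have $f(x)\to0$ as $x\downarrow0$. Choose $0<b<1$ with $f<f(1)$ on $(0,b)$. The function $f$ has no local minimizer in $(0,\infty)$. Hence $0<x<y<b$ implies $f(y)\ge\min\{f(x),f(1)\}=f(x)$. So $f$ is nondecreasing on $(0,b)$, which contradicts $s<0$. ■

## 5 Clarke subgradient projectors and stability

Pang [18] uses Clarke subgradients in (2). For locally Lipschitz $f$, let $G^\circ_f$ be given by (2) with $\partial_cf$ in place of $\partial f$, and with $s(x)$ the element of least norm of $\partial_cf(x)$. When it is nonzero, $-s(x)$ is a descent direction, so a restriction on $T$ appears.

**Definition 5.1** Let $F:\mathbb R^n\to\mathbb R^n$ be continuous. A nonempty compact set $C$ is *globally asymptotically stable* for $\dot x=F(x)$ if the following hold:

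(i) Every maximal solution exists for all $t\ge0$ and satisfies $d_C(x(t))\to0$.

(ii) For every $\varepsilon>0$ there is $\delta>0$ such that $d_C(x(0))<\delta$ implies $d_C(x(t))<\varepsilon$ for all $t\ge0$.

We use Lyapunov's theorem and its converse. The converse is due to Kurzweil [17] for a point; see Teel and Praly [23] for compact sets. We call $V$ *coercive* if $V(x)\to\infty$ as $\|x\|\to\infty$.

**Fact 5.2** *Let $F$ be continuous and $C$ nonempty and compact. Then $C$ is globally asymptotically stable if and only if there is a coercive $C^1$ function $V:\mathbb R^n\to\mathbb R_+$ with $\operatorname{lev}_0V=C$ and $\langle\nabla V,F\rangle<0$ off $C$.*

**Theorem 5.3** *Let $n\ge1$, and let $T:\mathbb R^n\to\mathbb R^n$ be continuous with $C=\operatorname{Fix}T$ nonempty and compact. Then the following are equivalent:*

(i) *$T=G^\circ_f$ for a coercive locally Lipschitz $f:\mathbb R^n\to\mathbb R_+$ with $\operatorname{lev}_0f=C$.*

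(ii) *$C$ is globally asymptotically stable for $\dot x=Tx-x$.*

*Proof.* (i)⇒(ii). Since $\partial_cf(x)$ is convex, every $v\in\partial_cf(x)$ satisfies $\langle v,s(x)\rangle\ge\|s(x)\|^2$. Hence

$$
(\forall v\in\partial_cf(x))\qquad\langle v,Tx-x\rangle\le-f(x).
$$

This also holds on $C$, where both sides vanish. The Clarke directional derivative is the support function of $\partial_cf$ [11, Proposition 2.1.2]. Therefore, along every solution, $\frac{d}{dt}f(x(t))\le-f(x(t))$ for almost every $t$, and so

$$
f(x(t))\le e^{-t}f(x(0)).
$$

By coercivity, solutions are bounded and exist for all $t\ge0$. Moreover, $f(y)\to0$ if and only if $d_C(y)\to0$. This proves (ii).

(ii)⇒(i). Take $V$ from Fact 5.2. Then $\langle\nabla V,c\rangle>0$ on $\Omega$, and

$$
m(t):=\sup\Big\{\frac{\|c(x)\|^2}{\langle\nabla V(x),c(x)\rangle}\ \Big|\ V(x)=t\Big\}
$$

is bounded on compact subsets of $(0,\infty)$. Take $\varphi$ from Lemma 4.2. The function $f_0:=\varphi\circ V$ is coercive and $C^1$. On $\Omega$, the function $h:=\ln f_0$ satisfies $\langle\nabla h,c\rangle>\|c\|^2$, and hence $\|\nabla h\|>\|c\|$. The open set

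$$
W:=\big\{(x,v)\in\Omega\times\mathbb R^n\ \big|\ \langle v-c(x),c(x)\rangle>0,\ \ \|v\|<2\|\nabla h(x)\|\big\}
$$

has convex fibres and contains the graph of $\nabla h$.

Let $f$ be given by Lemma 4.1. It is coercive. It is locally Lipschitz because $f_0(x)\|v\|\le2\|\nabla f_0(x)\|$ on $W$. The fibre $\overline W(x)$ contains $c(x)=\lim_{t\downarrow1}tc(x)$ and lies in the half-space $\{v\mid\langle v-c(x),c(x)\rangle\ge0\}$. So the nonzero vector $f(x)c(x)$ is the element of least norm of $\partial_cf(x)=f(x)\operatorname{conv}\overline W(x)$. Hence $T=G^\circ_f$. ■

**Corollary 5.4** *Every continuous cutter with compact fixed point set equals $G^\circ_f$ for some locally Lipschitz $f$.*

*Proof.* Since $C$ is convex, $V:=d_C^2$ is $C^1$. The cutter inequality at the projection of $x$ onto $C$ gives $\langle\nabla V(x),Tx-x\rangle\le-2\|x-Tx\|^2$. Apply Fact 5.2 and Theorem 5.3. ■

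Pathological subgradient dynamics were exhibited in [14]. The next example defeats Polyak's method for every constant relaxation parameter and every nonoptimal starting point.

**Example 5.5** There is a coercive locally Lipschitz $f:\mathbb R^2\to\mathbb R_+$, whose only zero and only Clarke critical point is $0$, such that for all $\lambda>0$ and $x_0\ne0$ the sequence

$$
x_{k+1}=x_k+\lambda(G^\circ_fx_k-x_k)
$$

does not converge.

*Proof.* Let $J$ be the rotation by $\pi/2$, and put $Tx:=x-\|x\|x-Jx$. Then $\operatorname{Fix}T=\{0\}$, and solutions of $\dot x=Tx-x$ satisfy $\frac d{dt}\|x\|=-\|x\|^2$. Theorem 5.3 gives $f$ with $G^\circ_f=T$. Now

$$
\|x_{k+1}\|^2=\big((1-\lambda\|x_k\|)^2+\lambda^2\big)\|x_k\|^2.
$$

So $x_k\ne0$ for all $k$, and $\|x_{k+1}\|>\|x_k\|$ whenever $\|x_k\|<\lambda/2$. Thus $x_k\not\to0$. By continuity of $T$, no other limit is possible. ■

# Part II. Subgradient projectors of convex functions

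## 6 Which mappings are subgradient projectors of convex functions?

For $x\in\Omega$ and $y\in\mathbb R^n$, put

$$
\omega(x,y):=\frac{\langle y-Tx,x-Tx\rangle}{\|x-Tx\|^2}=1+\langle c(x),y-x\rangle.
$$

The affine function $\omega(x,\cdot)$ equals $1$ at $x$ and vanishes on the cutting hyperplane through $Tx$. When $C\ne\varnothing$, the mapping $T$ is a cutter if and only if $\omega(x,u)\le0$ for all $x\in\Omega$ and $u\in C$.

**Definition 6.1** The mapping $T$ is *cyclic on* $U\subseteq\Omega$ if

$$
\prod_{i=1}^N\omega(x_i,x_{i+1})_+\le1\quad\text{for all }N\ge1\text{ and }x_1,\dots,x_N\in U,\text{ where }x_{N+1}:=x_1.
$$

Being cyclic on $\Omega$ is the same as (1), since both sides of (1) vanish when some $x_i$ is a fixed point.

**Lemma 6.2** *Let $T$ be fixed-point closed, and cyclic on a nonempty connected open set $U\subseteq\Omega$. Then there exists $\phi:U\to(0,\infty)$ such that*

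$$
(\forall x,y\in U)\qquad\phi(y)\ge\phi(x)\,\omega(x,y).\tag{7}
$$

*It is unique up to a positive factor. For every segment $[x,y]\subseteq U$,*

$$
\ln\phi(y)-\ln\phi(x)=\int_0^1\langle c(x+t(y-x)),y-x\rangle\,dt.\tag{8}
$$

*Proof.* Call $\prod_{i=1}^N\omega(x_i,x_{i+1})_+$ the *weight* of the chain $x_1,\dots,x_{N+1}$. Any two points of $U$ are joined by a path in $U$. On this path $\|c\|\le K$ for some $K$, by Lemma 2.4(i) and compactness. Dividing the path into steps shorter than $1/K$ gives a chain of positive weight.

Fix $a\in U$, and define

$$
\phi(y):=\sup\Big\{\prod_{i=1}^N\omega(x_i,x_{i+1})_+\ \Big|\ N\ge1,\ x_i\in U,\ x_1=a,\ x_{N+1}=y\Big\}.\tag{9}
$$

Then $\phi(y)>0$. There is also a chain from $y$ to $a$ of some weight $w>0$. Appending it to the chains in (9) produces cycles, so $\phi(y)\le1/w<\infty$. Appending the single step from $x$ to $y$ to the chains ending at $x$ gives (7).

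Now let $\phi$ be any positive solution of (7), and let $[x,y]\subseteq U$. Write $x_t:=x+t(y-x)$. On an open interval containing $[0,1]$, the function $t\mapsto\phi(x_t)$ has a supporting line of slope $\phi(x_t)\langle c(x_t),y-x\rangle$ at each $t$. So it is convex, and this slope is its derivative off a countable set. Integrating its logarithmic derivative gives (8). Uniqueness follows because $U$ is polygonally connected. ■

**Lemma 6.3** *Let $T$ be a cutter. Let $f:\mathbb R^n\to\mathbb R_+$ vanish exactly on $C$ and satisfy $f(y)\ge f(x)\omega(x,y)$ whenever $[x,y]\subseteq\Omega$. Then $f$ is convex, and $T=G_{f,s}$ for a selection $s$ of $\partial f$.*

*Proof.* Let $x\in\Omega$, and suppose that $[x,y]$ contains a point $u=x+t(y-x)$ of $C$. Then $0<t\le1$ and

$$
1+t\langle c(x),y-x\rangle=\omega(x,u)\le0.
$$

Hence $\omega(x,y)\le0$. So $f(y)\ge f(x)\omega(x,y)$ holds for every $y\in\mathbb R^n$.

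Put $s:=fc$ on $\Omega$ and $s:=0$ on $C$. We obtain $f(y)\ge f(x)+\langle s(x),y-x\rangle$ for all $x,y\in\mathbb R^n$. Thus $f$ is convex and $s$ is a selection of $\partial f$. The critical points of $f$ are its minimizers, which form $C$. Hence (3) holds. ■

**Theorem 6.4 (characterization in the convex case)** *Let $n\ge1$ and $T:\mathbb R^n\to\mathbb R^n$. Then the following are equivalent:*

(i) *$T=G_{f,s}$ for a convex $f:\mathbb R^n\to\mathbb R$ with $\operatorname{lev}_0f\ne\varnothing$ and a selection $s$ of $\partial f$.*

(ii) *$T$ is a fixed-point closed cutter satisfying (1).*

*In this case, on each connected component $U$ of $\Omega$, the function $f$ is a positive multiple of (9).*

*Proof.* (i)⇒(ii). Here $C=\operatorname{lev}_0f$, and $T$ is fixed-point closed by Lemma 2.4(iii). Since $s=fc$ on $\Omega$, the subgradient inequality reads

$$
(\forall x\in\Omega)(\forall y\in\mathbb R^n)\qquad f(y)\ge f(x)\,\omega(x,y).
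$$

For $y\in C$ this is the cutter property. For $y\in\Omega$ it gives $\omega(x,y)_+\le f(y)/f(x)$, and multiplication around a cycle gives (1). The final assertion follows from the uniqueness in Lemma 6.2.

(ii)⇒(i). Define $f$ by (9) on each component of $\Omega$, and put $f:=0$ on $C$. Apply Lemmas 6.2 and 6.3. ■

Fixed-point closedness cannot be omitted from (ii).

**Example 6.5** Put $Tx:=x/\|x\|$ if $\|x\|>1$, and $Tx:=0$ otherwise. Then $T$ is a cutter satisfying (1), but it is not fixed-point closed.

*Proof.* Clearly $T$ is a cutter with $C=\{0\}$. It agrees with the projector of $\|\cdot\|$ on the unit ball, and with that of $\|\cdot\|-1$ outside. So (1) holds for cycles within either region. A cycle meeting both regions has a step from an outer point $x$ to an inner point $y$, and then $\omega(x,y)\le0$. Fixed-point closedness fails along sequences approaching the unit sphere from outside. ■

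## 7 Local characterizations and the role of codimension two

Call $C$ *exceptional* if $C=L+K$, where $L$ is a subspace of codimension two and $K\subseteq L^\perp$ is nonempty, compact and convex. For linear $T$, the set $\operatorname{Fix}T$ is exceptional precisely when $\dim\operatorname{ran}(\mathrm{Id}-T)=2$. This is the case excluded in [5, Proposition 9.8 and Theorem 9.11].

**Lemma 7.1** *Let $C\subsetneq\mathbb R^n$ be nonempty, closed, convex and not exceptional. Then each component of $\Omega=\mathbb R^n\setminus C$ is simply connected.*

*Proof.* Let $L$ be the lineality space of $C$, and put $K:=C\cap L^\perp$, so that $C=L+K$. We consider two cases.

Case 1. $K$ is bounded. Then $\dim L^\perp\ne2$. Deform a loop in $\Omega$ parallel to $L$ into $L^\perp\setminus K$. Then dilate it about a point of $K$. By convexity it stays outside $K$, and it eventually lies outside a ball of $L^\perp$ containing $K$. There it is contractible.

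Case 2. $K$ is unbounded. Since $K$ contains no line, $C$ has a recession direction $w$ such that $-w$ is not one. Hence $C$ lies in a half-space $\{x\mid\langle\nu,x\rangle\le\beta\}$ with $\langle\nu,w\rangle<0$. Translation by $-tw$, $t\ge0$, maps $\Omega$ into itself. It eventually moves any loop into the complementary open half-space, where the loop is contractible. ■

**Theorem 7.2** *Let $T$ be a fixed-point closed cutter whose fixed point set is not exceptional. Then $T$ satisfies the conditions of Theorem 6.4 if and only if it is cyclic on a neighborhood of each point of $\Omega$.*

*Proof.* Necessity is clear. Conversely, cover $\Omega$ by open balls $U\subseteq\Omega$ on which $T$ is cyclic, and take $\phi_U$ from Lemma 6.2. By (8), any two of the functions $\ln\phi_U$ differ by a constant on their common domain. By Lemma 7.1 and the monodromy principle, there is a function $f:\Omega\to(0,\infty)$ that is a constant multiple of $\phi_U$ on each $U$.

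On a segment $[x,y]\subseteq\Omega$, the function $f$ is locally convex, hence convex. Near $x$ it is supported by $f(x)\omega(x,\cdot)$. Therefore $f(y)\ge f(x)\omega(x,y)$. Extend $f$ by zero and apply Lemma 6.3. ■

For cutters, this removes the auxiliary function from [5, Theorem 8.3].

**Corollary 7.3** *Let $T$ be a cutter that is continuously differentiable on $\Omega$, and suppose that $C$ is not exceptional. Then $T$ satisfies the conditions of Theorem 6.4 if and only if the matrix $\nabla c(x)+c(x)c(x)^\top$ is symmetric and positive semidefinite for every $x\in\Omega$.*

*Proof.* "⇒": By (8), $\nabla f=fc$ on $\Omega$. Hence $\nabla^2f=f\,(\nabla c+cc^\top)$.

"⇐": By Lemma 2.4(i), $T$ is fixed-point closed. On each open ball in $\Omega$, symmetry gives $c=\nabla g$ for some $g$, and semidefiniteness makes $e^g$ convex. Thus $e^g$ satisfies (7), so $T$ is cyclic on the ball. Apply Theorem 7.2. ■

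Our last example shows that the exception in Theorem 7.2 is real, and that no bound on the length of the cycles suffices in Theorem 6.4. The threshold is the one that Asplund [2] found for the cyclic monotonicity of rotations.

**Example 7.4** Let $0<\eta<\pi/2$, let $R_\eta$ be the rotation of $\mathbb R^2$ by $\eta$, and put $T:=\mathrm{Id}-(\cos\eta)R_\eta$. Then $T$ is a continuous cutter with $C=\{0\}$, and it is cyclic on every ball in $\Omega$. However, (1) holds for all cycles of $N$ points if and only if $\eta\le\pi/N$.

*Proof.* We have $c(x)=R_\eta x/(\|x\|^2\cos\eta)$. Hence $\langle c(x),x\rangle=1$ and $\omega(x,0)=0$, so $T$ is a cutter. If $\Delta$ is the oriented angle from $x$ to $y\neq 0$, then

$$
\omega(x,y)=\frac{\|y\|}{\|x\|}\cdot\frac{\cos(\Delta-\eta)}{\cos\eta}.
$$

Consider a cycle of $N$ points in which all factors are positive. Choose its angles $\Delta_i\in(\eta-\pi/2,\eta+\pi/2)$. They sum to $2\pi j$ for an integer $j$. By the concavity of $\ln\cos$,

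$$
\prod_{i=1}^N\omega(x_i,x_{i+1})\le\Big(\frac{\cos(2\pi j/N-\eta)}{\cos\eta}\Big)^N.
$$

A ball in $\Omega$ lies in an open half-plane whose boundary passes through $0$. For cycles in such a ball, $j=0$ and the bound equals $1$.

If $\eta\le\pi/N$, then $|2\pi j/N-\eta|\ge\eta$ for every integer $j$, so the bound is at most $1$. If $\eta>\pi/N$, then $|2\pi/N-\eta|<\eta$. In that case a regular $N$-gon centered at $0$ and traversed counterclockwise violates (1). ■

## References

[1] S. Artstein-Avidan, S. Sadovsky, and K. Wyczesany, A Rockafellar-type theorem for non-traditional costs, *Adv. Math.* 395 (2022), 108157.

[2] E. Asplund, A monotone convergence theorem for sequences of nonlinear mappings, *Proc. Sympos. Pure Math.* 18, Part 1 (1970), 1–9.

[3] H.H. Bauschke and P.L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, *Math. Oper. Res.* 26 (2001), 248–264.

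[4] H.H. Bauschke, C. Wang, X. Wang, and J. Xu, On subgradient projectors, *SIAM J. Optim.* 25 (2015), 1064–1082.

[5] H.H. Bauschke, C. Wang, X. Wang, and J. Xu, Subgradient projectors: extensions, theory, and characterizations, *Set-Valued Var. Anal.* 26 (2018). Numbering refers to the version of April 13, 2017.

[6] D. Borwein, J.M. Borwein, and X. Wang, Approximate subgradients and coderivatives in $\mathbb R^n$, *Set-Valued Anal.* 4 (1996), 375–398.

[7] J.M. Borwein, W.B. Moors, and X. Wang, Generalized subdifferentials: a Baire categorical approach, *Trans. Amer. Math. Soc.* 353 (2001), 3875–3893.

[8] A. Cegielski, *Iterative Methods for Fixed Point Problems in Hilbert Spaces*, Springer, 2012.

[9] Y. Censor and A. Lent, Cyclic subgradient projections, *Math. Programming* 24 (1982), 233–235.

[10] V. Charisopoulos and D. Davis, A superlinearly convergent subgradient method for sharp semismooth problems, arXiv:2201.04611, 2022.

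[11] F.H. Clarke, *Optimization and Nonsmooth Analysis*, second edition, SIAM, 1990.

[12] B. Dacorogna and P. Marcellini, *Implicit Partial Differential Equations*, Birkhäuser, 1999.

[13] A. Daniilidis, R. Deville, and S. Tapia-García, All convex bodies are in the subdifferential of some everywhere differentiable locally Lipschitz function, *Proc. Lond. Math. Soc.* 129 (2024).

[14] A. Daniilidis and D. Drusvyatskiy, Pathological subgradient dynamics, *SIAM J. Optim.* 30 (2020), 1327–1338.

[15] E. Jouini, Functions with constant generalized gradients, *J. Math. Anal. Appl.* 148 (1990), 121–130.

[16] G. Katriel, Are the approximate and the Clarke subgradients generically equal?, *J. Math. Anal. Appl.* 193 (1995), 588–593.

[17] J. Kurzweil, On the inversion of Ljapunov's second theorem on stability of motion, *Amer. Math. Soc. Transl. Ser. 2* 24 (1963), 19–77.

[18] C.H.J. Pang, Finitely convergent algorithm for nonconvex inequality problems, arXiv:1405.7280, 2014.

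[19] B. Pauwels, Subgradient projection operators, arXiv:1403.7237, 2014.

[20] B.T. Polyak, Minimization of unsmooth functionals, *USSR Comput. Math. Math. Phys.* 9 (1969), 14–29.

[21] R.T. Rockafellar, Characterization of the subdifferentials of convex functions, *Pacific J. Math.* 17 (1966), 497–510.

[22] R.T. Rockafellar and R.J-B Wets, *Variational Analysis*, Springer, corrected third printing, 2009.

[23] A.R. Teel and L. Praly, A smooth Lyapunov function from a class-$\mathcal{KL}$ estimate involving two positive semidefinite functions, *ESAIM Control Optim. Calc. Var.* 5 (2000), 313–367.

[24] H.R. Varian, Non-parametric tests of consumer behaviour, *Rev. Econom. Stud.* 50 (1983), 99–110.
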